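# A HARMONIC-MEAN LAW FOR $\epsilon$-GREEDY KERNEL STRATEGIES IN SMOOTH BANDITS WITH DELAYED REWARDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An $\epsilon$-greedy strategy fits its estimator to a design that it has itself made discontinuous. We determine what this costs the Nadaraya-Watson estimator when the mean rewards of two arms have smoothness $\kappa>1$. With bandwidth $h$ and exploration bounded away from zero, the worst-case long-run estimation regret per round has exact order $h^{2\kappa/(\kappa+1)}$. Existing analyses give order $h$. The exponent comes from identifying the strategy with fictitious play in a zero-sum game. It holds for arbitrary i.i.d. delays that are finite with positive probability. In contrast, releasing rewards in geometrically growing batches can push the exponent arbitrarily close to $1$, even for linear rewards.

## 1 INTRODUCTION

In a contextual bandit problem, a learner sees a covariate, assigns a treatment, and later observes the outcome of that treatment alone. A simple approach is to estimate each mean reward function, favor the arm that looks best, and randomize a fraction of the assignments. Yang & Zhu (2002) proved consistency of this approach with nonparametric estimators, and Qian & Yang (2016) gave finite-time bounds for the Nadaraya-Watson estimator. Arya & Yang (2020; 2021) introduced delays. Our starting point is Anonymous (n.d.), henceforth [S], which obtains finite-time bounds under unbounded delays.

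These bounds charge each round for the modulus of continuity of the rewards at scale $h$. That charge has order $h$ however smooth a nonconstant function is. In ordinary regression with a smooth design, the bias has order $h^{\min(\kappa,2)}$, but this improvement depends on the design (Fan, 1992). Under greedy allocation, the two arms are sampled mostly on opposite sides of the decision boundary. Any slope shared by their mean rewards then produces a bias of order $h$ exactly where the decision is in doubt. We ask: *do these strategies gain anything from smoothness beyond Lipschitz, and does the answer depend on the delays?*

For smooth rewards, Hu et al. (2022) attain the minimax rate with a different algorithm, which uses local polynomials and assumes regular decision regions. Bias caused by a learner's own allocation has been studied for misspecified models by Chen et al. (2021), Krishnamurthy et al. (2021) and Guo & Xu (2026), who modify the estimator or the algorithm. The last two works also exhibit unstable behavior. Jehiel & Satpathy (2024) show that pooling self-selected outcomes within categories can sustain mixing between alternatives. To our knowledge, no bias bound better than $O(h)$, and no matching lower bound, is known for the uncorrected kernel strategy.

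Our proofs borrow ideas from learning in games. The potential function is that of continuous-time fictitious play (Harris, 1998; Hofbauer & Sorin, 2006). The use of a small random perturbation follows Hannan (1957) and Kalai & Vempala (2005). The batch argument is related to energy arguments for antisymmetric threshold networks (Goles, 1986) and for discrete-time zero-sum dynamics (Bailey & Piliouras, 2018).

**Contribution:** Let
$$\gamma=\frac{2\kappa}{\kappa+1},$$
the harmonic mean of $1$ and $\kappa$. We prove that the bias contributes $O(h^\gamma)$ to the regret per round, with no margin condition and no condition on the decision regions. We prove a matching lower bound, which for the unperturbed strategy also allows vanishing exploration. Since $1<\gamma<\min(\kappa,2)$, neither the existing bandit analysis nor regression theory predicts the right order. Finally, we show that batched feedback can remove almost all of the gain over $h$.

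**Organization:** Sections 2–4 give the model, strategies and assumptions. Section 5 states the finite-time bounds, and Section 6 turns them into rates. Section 7 treats batches. All proofs are in the supplementary material.

## 2 PROBLEM SETUP

There are two arms, $0$ and $1$. Covariates $X_n$ are i.i.d. with law $\mu$ on $\mathcal X=[0,1]^d$. Pulling arm $I_n$ in round $n\le N$ produces
$$Y_n=f_{I_n}(X_n)+\epsilon_n .$$
Write $f=f_0$ and $g=f_1-f_0$. The reward arrives at the end of round $n+d_n$, where $d_n\in\{0,1,\dots,\infty\}$. Let $\tau_n$ count the rewards received by the end of round $n$, and put $T=\tau_N$.

Number the received rewards in order of arrival, breaking ties by round. If the $k$th comes from round $n(k)$, its arm was chosen using $m_k=\tau_{n(k)-1}$ rewards. Define its staleness and the average staleness by
$$D_k=k-1-m_k,\qquad \bar D=T^{-1}\sum_{k\le T}D_k .$$
Each pair counted in $\sum D_k$ consists of two rounds with overlapping waiting intervals. Charging the pair to the earlier round gives
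$$\sum_{k\le T}D_k\le\sum_{k\le T}d_{n(k)}. \tag{1}$$

A rule that picks arm 1 with probability $u(x)$ has expected regret
$$\mathcal L(u)=\int\big(g_+(1-u)+g_-u\big)\,d\mu=\int(g_+-gu)\,d\mu .$$

## 3 THE STRATEGIES

Fix a bandwidth $h$ and a tolerance $r\in[0,h]$. Both may depend on $N$.

---
**Algorithm 1** Randomized allocation. In round $n$:

1. *Estimate.* Compute the estimate $\hat g_{\tau_{n-1}}$ of Section 4.
2. *Project the best arm.* Draw $U_n$ uniformly on $[-1,1]$. Choose arm 1 if $\hat g_{\tau_{n-1}}(X_n)+rU_n$ is positive and arm 0 if it is negative. Break ties with a fair coin.
3. *Pull.* Pull the projected arm with probability $1-\pi_n$, and the other arm otherwise.

---

The probability $\pi_n\in[0,1/4]$ may depend on $n$ and on past arrival times. This covers both exploration clocks of [S]. The choice $r=0$ is ordinary $\epsilon$-greedy, while $r>0$ also randomizes near-ties.

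Let $b_k(x)$ be the probability that Step 2 projects arm 1 at $x$, given the first $k$ rewards. The expected regret of round $n$ is the expectation of
$$\pi_n\int|g|\,d\mu+(1-2\pi_n)\,\mathcal L(b_{\tau_{n-1}}).$$
The first term is the explicit cost of randomization. We study the *estimation regret* and its average over the observed rounds:
$$\mathcal R_N=\sum_{n\le N}\mathbb E\,\mathcal L(b_{\tau_{n-1}}),\qquad \mathcal E=\frac1T\sum_{k\le T}\mathbb E\big[\mathcal L(u_k)\mid\text{delays}\big],\qquad u_k:=b_{m_k}.$$
Up to a factor of two, $\mathcal R_N$ is the regret against the best rule with the same exploration probabilities. Such benchmarks are used when randomization is mandatory (Greenewald et al., 2017). The ordinary expected regret is at least $\mathcal R_N/2$.

## 4 REGRESSION ESTIMATOR

From now on $(X_k,I_k,Y_k)$ denotes the $k$th *received* observation. Fix $x$, and let $K_h=h^{-d}K(\cdot/h)$ and $w_k=K_h(x-X_k)$. The difference of the two Nadaraya-Watson estimators is
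$$\hat g_k(x)=\frac{\sum_{j\le k}w_jI_jY_j}{\sum_{j\le k}w_jI_j}-\frac{\sum_{j\le k}w_j(1-I_j)Y_j}{\sum_{j\le k}w_j(1-I_j)}.$$
We set $\hat g_k(x)=0$ if a denominator vanishes. This convention replaces the initialization and the fallback kernel of [S].

Let $W_k=\sum_{j\le k}w_j$ and $p_k=W_k^{-1}\sum_{j\le k}w_jI_j$, with $p_k=0$ if $W_k=0$. Define
$$H_k=W_kp_k(1-p_k),\qquad \Psi_k=\sum_{j\le k}w_j(I_j-p_k)Y_j .$$
Then $\Psi_k=H_k\hat g_k$, so the greedy choice follows the sign of $\Psi_k$.

### 4.1 ASSUMPTIONS

**Assumption 1.** *The errors are i.i.d. with mean zero and finite variance. The sequences of errors, covariates, delays and random draws of the learner are mutually independent.*

**Assumption 2.** *The law $\mu$ has a Lipschitz density bounded away from zero.*

**Assumption 3.** *For fixed $\kappa>1$ and $A\ge2$, the pair $(f_0,f_1)$ lies in the class $\Sigma_\kappa$: all partial derivatives of orders $0,\dots,\lceil\kappa\rceil-1$ are bounded by $A$, and those of top order are $(\kappa-\lceil\kappa\rceil+1)$-Hölder with constant $A$.*

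**Assumption 4.** *The kernel is an even, bounded probability density supported in $[-1,1]^d$ and bounded away from zero near the origin.*

**Assumption 5.** *There is a constant $\underline\pi>0$ with $\pi_n\ge\underline\pi$ for all $n$.*

Constants $c,C$ depend only on the quantities in these assumptions, and $h$ is smaller than such a constant. Inner products and norms of functions refer to $\mu$. Except in the corollaries, we condition on the delays.

## 5 FINITE-TIME RESULTS

Assumptions 1–5 are in force unless stated otherwise. Put
$$\beta_k=1-2\pi_{n(k)}\in[\tfrac12,1],\qquad \sigma_k=\min\{1,(kh^d)^{-1/2}\},\qquad \omega(x)=\sup_{\|y-x\|_\infty\le h}|g(y)-g(x)|.$$
We write $\Delta\Psi_k=\Psi_k-\Psi_{k-1}$, and similarly for other sequences.

**Definition 1.** *Let $\nu(x)=\int K_h(x-y)\mu(dy)$ and $\bar f(x)=\nu(x)^{-1}\int K_h(x-y)f(y)\mu(dy)$. The confounding operator is*
$$Bu(x)=\int K_h(x-y)\,u(y)\,\big(f(y)-\bar f(x)\big)\,\mu(dy).$$

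We have $c\le\nu\le C$ and $B1=0$. Also $\|Bu\|_\infty\le Ch\|u\|_\infty$ and $\|Bu\|_1\le Ch\|u\|_1$. The key property is that $B$ is nearly skew-adjoint.

**Lemma 1.** *For measurable $u,u'$ with values in $[-1,1]$, and Lipschitz $\phi:\mathcal X\to[0,1]$,*
$$|\langle u',Bu\rangle+\langle u,Bu'\rangle|\le Ch^{\kappa\wedge2},\qquad |\langle\phi u,Bu\rangle|\le C\big(h^{\kappa\wedge2}+h^2\|\nabla\phi\|_1\big).$$

**Lemma 2.** *At each $x$,*
$$\Delta\Psi_k=\beta_kBu_k+gv_k+e_k+\zeta_k+\xi_k .$$
*Here $\xi_k$ is a martingale difference, the other terms are predictable, and*
$$c\underline\pi\le v_k\le C,\qquad |e_k|\le C\omega,\qquad \mathbb E|\zeta_k|\le C\sigma_k,\qquad \mathbb E\xi_k^2\le Ch^{-d}.$$
*Consequently $P_k=\sum_{j\le k}(\beta_jBu_j+gv_j+e_j)$ satisfies*
$$\mathbb E|\Psi_k-P_k|\le C\sqrt{kh^{-d}}. \tag{2}$$
*The constants do not depend on $\underline\pi$, which may be zero here.*

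Thus, where the arms are close, the strategy best-responds to a nearly skew-adjoint operator applied to its own cumulative play. This is fictitious play in a symmetric zero-sum game. The next two lemmas control the remaining region and the size of the transition between the regions.

**Lemma 3.** *There are $c_0,C_0>0$, with $C_0$ depending only on $A$ and $d$, such that at each $x$ and for $k\ge1$,*
$$\mathbb P(H_k<2c_0k)\le2e^{-ckh^d},\qquad \mathbb E\big[(|\hat g_k-g|-C_0h)_+^2;\ H_k\ge c_0k\big]\le\frac{C}{kh^d}.$$

**Lemma 4.** *For $0<s\le1$, we have $\int_{\{|g|\le s\}}|\nabla g|\,d\mu\le Cs^{1-1/\kappa}$.*

Set $C_1=2(C_0+1)$. Noise and delay enter the results through
$$\delta=\sqrt{\frac{h^{-d}+\bar D}{T}},\qquad \Gamma=\begin{cases}\delta+\dfrac{h}{\log(2+h/\delta)},& r=0,\\[2mm] r+\dfrac{\delta^2\log T}{r},& h^2\le r\le h.\end{cases}$$
For the rest of this section, $r$ lies in one of these two ranges and $\delta\le1$. In both cases $\delta\le\Gamma$.

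**Lemma 5** (Energy inequality)**.** *Let $\phi:\mathcal X\to[0,1]$ be Lipschitz and vanish where $|g|>2C_1h$. Then*
$$\mathbb E\int\phi\,(\Psi_T)_+\,d\mu+c\underline\pi\sum_{k\le T}\mathbb E\int\phi\,g_-u_k\,d\mu\le CT\Big(\Gamma+h^\gamma+h^2\|\nabla\phi\|_1+\int\phi\,(g_++\omega)\,d\mu\Big).$$
*For $r=0$, the constants do not depend on $\underline\pi$, which may be zero.*

**Theorem 1.** *For every instance in $\Sigma_\kappa$,*
$$\mathcal E\le C\,(h^\gamma+\Gamma).$$

**Theorem 2.** *Let $\mu$ be uniform and $M\ge1$. There is $c_M>0$ such that, for every sufficiently small $h$, one instance in $\Sigma_\kappa$ satisfies*
$$\mathcal E\ge c_Mh^\gamma\qquad\text{whenever }\ \Gamma\le Mh^\gamma .$$
*The instance does not depend on $N$ or on the delays. For $r=0$, Assumption 5 is not needed.*

The exponent has a simple interpretation. A $\kappa$-smooth gap of height $a$ can change sign over a distance $a^{1/\kappa}$. Each resulting boundary contributes $h^2$ per unit area in Lemma 1. Confounding overwhelms the gap when $h^2a^{-1/\kappa}\gg a$, that is, when $a\ll h^\gamma$.

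## 6 COMPARISON AND DISCUSSION

In this section $\mu$ is uniform and the delays are i.i.d. with $\mathbb P(d_1<\infty)>0$. Rewards may be lost, and their delays may be unbounded.

**Corollary 1.** *For ordinary $\epsilon$-greedy ($r=0$) and every sufficiently small fixed $h$,*
$$ch^{\frac{2\kappa}{\kappa+1}}\le\sup_{\Sigma_\kappa}\liminf_{N\to\infty}\frac{\mathcal R_N}{N}\le\sup_{\Sigma_\kappa}\limsup_{N\to\infty}\frac{\mathcal R_N}{N}\le Ch^{\frac{2\kappa}{\kappa+1}}.$$

**Corollary 2.** *Suppose also that $\mathbb E[d_1;\,d_1<\infty]<\infty$. Take $h=(\log N/N)^{1/(2\gamma+d)}$ and $r=h^\gamma$. Then, with constants that may depend on the delay law,*
$$\sup_{\Sigma_\kappa}\mathcal R_N\asymp N\Big(\frac{\log N}{N}\Big)^{\frac{2\kappa}{4\kappa+d(\kappa+1)}}.$$

*Remark 1:* Under Assumption 5, the estimation terms of Qian & Yang (2016) and [S] give at best $\tilde O(N^{1-1/(d+2)})$ for any $\kappa\ge1$. Corollary 2 improves the exponent for all $\kappa>1$ and all $d$. For $d=1$ and $\kappa=2$, it replaces $N^{2/3}$ by $N^{7/11}$. The minimax rate over all algorithms is then $N^{3/5}$ up to logarithms (Hu et al., 2022). Our results characterize the kernel strategy and do not alter that rate.

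*Remark 2:* In regression with a nonnegative kernel, the order of the bias stops improving at $\kappa=2$. Here every additional derivative helps, and $h^2$ is approached only as $\kappa\to\infty$.

*Remark 3:* For $r=0$, the two theorems also match for slowly shrinking bandwidths. If $\bar D\le T^{1-c}$ and $h\ge(\log T)^{-(\kappa+1)/(\kappa-1)}$, then $\Gamma=O(h^\gamma)$. This includes $h=1/\log T$, the order used in the simulations of [S].

## 7 BATCHED FEEDBACK

The bounds in [S] change only by constants when the number of received rewards is divided by a constant. The improvement from $h$ to $h^\gamma$ is more fragile.

**Theorem 3.** *Let $\mu$ be uniform, let the errors be standard normal, and fix $\alpha\in(0,1)$. There is an integer $\Lambda$ with the following property. For all sufficiently small $h$, all $0\le r\le h^{1+\alpha}$ and all $N\ge2h^{-d-2}$, there are deterministic delays $d_n\le\Lambda n+h^4N$ under which the instance*
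$$f_0(x)=x_1,\qquad f_1(x)=x_1-h^{1+\alpha/2}$$
*has $\mathcal R_N\ge Nh^{1+\alpha}$. If $N\le h^{-d-6}$, the delays satisfy $d_n\le\Lambda n$ and $\tau_n\ge n/\Lambda$ for all $n$.*

Take $1+\alpha<\gamma$ and the tuning of Corollary 2. A constant fraction of all past rewards is then available at every time, yet the estimation regret is larger by a power of $N$. This happens on a linear instance where one arm is better everywhere.

The delays in the proof amount to refitting the estimator only at geometrically spaced times. Hence this common implementation choice can change the regret exponent.

## 8 CONCLUSION

Greedy allocation gives the Nadaraya-Watson estimator a first-order bias, but a zero-sum structure cancels most of its cumulative effect. What remains has exact order $h^{2\kappa/(\kappa+1)}$, and the cancellation requires fresh feedback.

Our results concern two arms and a bandwidth held fixed over the horizon. The upper bound needs exploration bounded away from zero, so it does not give a new total regret rate for $\pi_n\to0$. For polynomially small $h$, our sharp bounds use $r>0$. Removing the perturbation appears related to the convergence speed of discrete fictitious play, which can be slow in general games (Daskalakis & Pan, 2014).

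# Supplementary material

## S1 Proof of Lemmas

Let $\mathcal F_k$ be generated by the first $k$ received observations. By induction, these observations depend only on the covariates, errors and random draws of rounds $n(1),\dots,n(k)$. Hence $(X_k,\epsilon_k)$ is independent of $\mathcal F_{k-1}$, and
$$\mathbb P(I_k=1\mid\mathcal F_{k-1},X_k,\epsilon_k)=\pi_{n(k)}+\beta_ku_k(X_k).$$

*Proof of Lemma 1.* Define $B_0$ like $B$, with $f(x)$ in place of $\bar f(x)$. Since $K$ is even, $B_0$ is skew-adjoint.

At distance more than $h$ from $\partial\mathcal X$, Taylor expansion, evenness of $K$ and Assumption 2 give $|\bar f-f|\le Ch^{\kappa\wedge2}$. The remaining layer has measure $O(h)$, and there $|\bar f-f|\le Ch$. Thus $\|(B-B_0)u\|_1\le Ch^{\kappa\wedge2}$, which proves the first claim.

For the second, symmetrization gives
$$\langle\phi u,B_0u\rangle=\frac12\iint K_h(x-y)u(x)u(y)\big(\phi(x)-\phi(y)\big)\big(f(y)-f(x)\big)\,\mu(dx)\mu(dy).$$
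On the support, $|f(y)-f(x)|\le Ch$. By convexity of $\mathcal X$, the integral of $|\phi(x+z)-\phi(x)|$ over $\{x:x,x+z\in\mathcal X\}$ is at most $C|z|\,\|\nabla\phi\|_1$. The claim follows. $\square$

*Proof of Lemma 2.* Let $\bar Y_k=W_k^{-1}\sum_{j\le k}w_jY_j$ and
$$z_k=W_k^{-1}\sum_{j\le k}w_j\big(f(X_j)-\bar f(x)+\epsilon_j\big).$$
If $W_k=0$, set $\bar Y_k=\bar f(x)$ and $z_k=0$. Then $|\bar Y_k-\bar f-p_kg-z_k|\le\omega$.

The numerator of $z_k$ is a centered i.i.d. sum with variance at most $Ckh^{-d}$. Chebyshev's inequality gives $\mathbb P(W_k<k\nu/2)\le C\sigma_k^2$. Given the covariates, $z_k$ always has bounded second moment. Therefore
$$\mathbb Ez_k^2+\mathbb E\min\{1,h^{-d}/W_k\}^2\le C\sigma_k^2,\qquad \mathbb E\bar Y_k^2\le C. \tag{S1}$$

Put $\theta_k=W_{k-1}/W_k$, with $0/0=0$. The usual update formulas for a weighted covariance read
$$\Delta\Psi_k=\theta_kw_k(I_k-p_{k-1})(Y_k-\bar Y_{k-1}),\qquad \Delta H_k=\theta_kw_k(I_k-p_{k-1})^2. \tag{S2}$$
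In particular $\mathbb E(\Delta\Psi_k)^2\le Ch^{-d}$, which bounds $\xi_k:=\Delta\Psi_k-\mathbb E[\Delta\Psi_k\mid\mathcal F_{k-1}]$.

Replacing $\theta_k$ by $1$ changes the conditional mean by at most
$$C\min\{1,h^{-d}/W_{k-1}\}\,(1+|\bar Y_{k-1}|).$$
By (S1) and Cauchy-Schwarz, this has expectation at most $C\sigma_k$. We place the change in $\zeta_k$.

When $w_k>0$,
$$Y_k-\bar Y_{k-1}=\big(f(X_k)-\bar f(x)\big)+(I_k-p_{k-1})g(x)+\epsilon_k-z_{k-1}+O(\omega).$$
Multiply by $w_k(I_k-p_{k-1})$ and take conditional expectations.

- The first term gives $\beta_kBu_k$, because $B1=0$.
- The second gives $gv_k$, where $v_k=\mathbb E[w_k(I_k-p_{k-1})^2\mid\mathcal F_{k-1}]\in[\tfrac34\underline\pi\nu,\nu]$.
- The third gives zero.
- The fourth is $O(|z_{k-1}|)$ and goes into $\zeta_k$.
- The fifth defines $e_k$.

Finally, (2) follows from orthogonality of the $\xi_j$ and $\sum_{j\le k}\sigma_j\le2\sqrt{kh^{-d}}$. $\square$

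*Proof of Lemma 3.* Each denominator of $\hat g_k$ is a sum of $k$ variables in $[0,Ch^{-d}]$ with conditional means at least $c$. By the multiplicative Chernoff bound, it exceeds $ck/2$ except with probability $e^{-c'kh^d}$. Since $H_k$ lies between half the smaller denominator and the smaller denominator, the first claim follows.

In each estimator, the weighted average of the mean rewards is within $C_0h/2$ of $f_i(x)$. The noise numerator is a martingale with second moment at most $Ckh^{-d}$. Dividing by a denominator of at least $c_0k$ gives the second claim. $\square$

*Proof of Lemma 4.* We use local polynomial approximation, as in Yomdin (1983). Restrict $g$ to a line parallel to a coordinate axis, and split $[0,1]$ into $\lceil s^{-1/\kappa}\rceil$ equal intervals. On each interval, a Taylor polynomial $q$ of bounded degree satisfies $|g-q|\le Cs$ and $|g'-q'|\le Cs^{1-1/\kappa}$. Since $q$ has boundedly many monotone pieces, on this interval
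$$\int_{\{|g|\le s\}}|g'|\le\int_{\{|q|\le Cs\}}|q'|+Cs\le C's .$$
Sum over intervals, integrate over lines, and sum over coordinates. $\square$

For the next proof and for Theorem 1, call $k$ *regular* if $m_k\ge\max\{T\delta,(k-1)/2\}$. This holds whenever $k-1\ge2T\delta$ and $D_k\le T\delta$. Since $\bar D\le T\delta^2$ and $T\delta\ge h^{-d}$,
$$\#\{k\le T\text{ not regular}\}\le CT\delta,\qquad \sum_{k\le T}\sigma_k\le2T\delta. \tag{S3}$$
Regular indices have $m_k\ge h^{-d}$ and $\sigma_{m_k}\le C\sigma_k$.

*Proof of Lemma 5.* We show that at every $x$ with $|g(x)|\le2C_1h$,
$$\mathbb E(\Psi_T)_++c\underline\pi\,g_-\sum_k\mathbb Eu_k\le\mathbb EQ(x)+CT(\Gamma+g_++\omega). \tag{S4}$$
Here $Q=\sum_i\lambda_i\,q_i\,Bq_i$, where the $q_i$ are random functions with values in $[0,1]$. The weights $\lambda_i\ge0$ do not depend on $x$ and sum to at most $T$. Integrating (S4) against $\phi\,d\mu$ and applying Lemma 1 to each $q_i$ then proves the lemma, since $\gamma\le\kappa\wedge2$.

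At such $x$, Lemma 2 gives $|\Delta P_k|\le L:=C_2h$ for a constant $C_2$.

**Case $r=0$.** If $\delta>h/2$, then (S4) holds with $Q=0$ by (2). So assume $\delta\le h/2$. Put $\rho_k=|\Psi_{m_k}-P_k|$. Then $u_k=1\{P_k>0\}$ whenever $|P_k|>\rho_k$, and
$$\sum_k\mathbb E\rho_k\le\sum_k\big(C\sqrt{Th^{-d}}+L(D_k+1)\big)\le CT^2\delta. \tag{S5}$$

For integers $0\le s<m$, cut $\{1,\dots,T\}$ after each index congruent to $s$ modulo $m$. For a resulting block $J=(i,j]$, define
$$u_J=\frac{\sum_{k\in J}\beta_ku_k}{\sum_{k\in J}\beta_k},\qquad E_J=(P_j)_+-(P_i)_+-u_J(P_j-P_i).$$
The last block has $E_J\le2Lm$. For every other block there are two possibilities.

- If $|P_j|\le2Lm$, use $(P_i)_+\ge u_JP_i$ to obtain $E_J\le(P_j)_+-u_JP_j\le|P_j|$.
- If $|P_j|>2Lm$, then $P_i,\dots,P_j$ have one sign and exceed $Lm$ in absolute value. Since $\beta_k\in[\frac12,1]$,
$$E_J\le L|J|\,\big|1\{P_j>0\}-u_J\big|\le2L\,\#\{k\in J:\rho_k>Lm\}\le\frac2m\sum_{k\in J}\rho_k .$$

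Each index is a cut point for exactly one $s$. So the average of $\sum_JE_J$ over $s$ is at most
$$2Lm+\sum_{j\le T}\frac{|P_j|}{m}1\{|P_j|\le2Lm\}+\frac2m\sum_k\rho_k .$$
Sum this bound over the powers of two $m\in[T\delta/h,T]$. All three sums in $m$ are geometric, and the total is at most
$$4LT+4LT+\frac{4h}{T\delta}\sum_k\rho_k .$$
By (S5), its expectation is at most $ChT$. There are at least $c\log(2+h/\delta)$ such values of $m$. Hence the average of $\mathbb E\sum_JE_J$ over $s$ and $m$ is at most $CT\Gamma$.

For the main terms, linearity of $B$ and $|J|u_J\ge\frac12\sum_{k\in J}u_k$ give
$$u_J(P_j-P_i)\le\Big(\sum_{k\in J}\beta_k\Big)u_JBu_J-c\underline\pi\,g_-\sum_{k\in J}u_k+C|J|(g_++\omega).$$
Sum over blocks, average over $s$ and $m$, and replace $(P_T)_+$ by $(\Psi_T)_+$ using (2). This proves (S4).

**Case $h^2\le r\le h$.** Let $U$ be an auxiliary uniform variable on $[-1,1]$, and put $F_k=\mathbb E_U(\Psi_k+rH_kU)_+$. Jensen's inequality gives $F_T\ge(\Psi_T)_+$. Since $\Psi_k=H_k\hat g_k$ and $\Delta H_k\ge0$, convexity gives
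$$\Delta F_k\le\mathbb E_U\big[1\{\hat g_k+rU>0\}(\Delta\Psi_k+rU\Delta H_k)\big]\le b_k\Delta\Psi_k+r\Delta H_k .$$
Therefore
$$(\Psi_T)_+\le rH_T+\sum_ku_k\Delta\Psi_k+\sum_k\Delta b_k\,\Delta\Psi_k+\sum_k(b_{k-1}-u_k)\Delta\Psi_k. \tag{S6}$$
We have $\mathbb EH_T\le CT$. For the first sum, Lemma 2 gives
$$\mathbb E[u_k\Delta\Psi_k]\le\mathbb E\big[\beta_ku_kBu_k-c\underline\pi\,g_-u_k\big]+C(g_++\omega+\sigma_k).$$
It remains to bound the expectations of the other two sums by $CT\Gamma$.

*The second sum.* Let $G_k=\{H_k\ge c_0k\}$, and suppose $k-1\ge h^{-d}$. We have $H_k\Delta\hat g_k=\Delta\Psi_k-\hat g_{k-1}\Delta H_k$, and $b_k$ is a $1/(2r)$-Lipschitz function of $\hat g_k$. So on $G_{k-1}$, (S2) gives
$$|\Delta b_k|\le\frac{C}{rk}\,w_k\big(|Y_k|+|\bar Y_{k-1}|+|\hat g_{k-1}|\big).$$
By (S1) and Lemma 3,
$$\mathbb E\big[|\Delta b_k|;G_{k-1}\big]\le\frac{C}{rk},\qquad \mathbb E\big[|\Delta b_k\Delta\Psi_k|;G_{k-1}\big]\le\frac{C}{rkh^d}. \tag{S7}$$
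Conditioning on $\mathcal F_{k-1}$ also gives
$$\mathbb E[|\Delta\Psi_k|;G_{k-1}^c]\le C\,\mathbb E[1+|\bar Y_{k-1}|;G_{k-1}^c]\le C\,\mathbb P(G_{k-1}^c)^{1/2}\le C\sigma_k^2 .$$
For $k-1<h^{-d}$, simply use $\mathbb E|\Delta\Psi_k|\le C$. The second sum thus has expectation at most $Ch^{-d}\log T/r\le CT\Gamma$.

*The third sum.* Its coefficients are predictable, so its $k$th term has expectation at most $L\,\mathbb E|b_{k-1}-u_k|+C\sigma_k$. By (S3), the indices that are not regular or are at most $T\delta/h$ contribute at most $CT\delta$.

For any other $k$, the event $\{H_{m_k}\ge2c_0m_k\}$ implies $G_j$ for all $m_k\le j\le k-1$, because $H$ is nondecreasing. Lemma 3 and (S7) give
$$\mathbb E|b_{k-1}-u_k|\le C\sigma_k+\frac{CD_k}{rk}.$$
These indices contribute at most $CT\delta+Ch^2\bar D/(r\delta)$. This is at most $CT\delta$, since $r\ge h^2$ and $\bar D\le T\delta^2$. Substitution in (S6) proves (S4). $\square$

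## S2 Proof of Theorems

*Proof of Theorem 1.* By symmetry between the arms, it suffices to bound $\sum_k\mathbb E\int g_-u_k\,d\mu$. Points with $g_-\le h^\gamma$ contribute at most $Th^\gamma$.

Suppose $g_-(x)\ge C_1h$. Then $u_k(x)>0$ requires $\hat g_{m_k}(x)\ge-h$, and hence
$$g_-u_k\le2\big(|\hat g_{m_k}-g|-C_0h\big)_+ .$$
For regular $k$, Lemma 3 gives $\mathbb E[g_-u_k]\le C\sigma_k$. By (S3), these points contribute at most $CT\delta$.

For the remaining points, take $\phi=\chi(-g)$. Here $\chi$ equals $1$ on $[h^\gamma,C_1h]$, vanishes outside $(0,2C_1h)$, and is linear on the two intervals between. Lemma 4 gives
$$h^2\|\nabla\phi\|_1\le Ch^2\big(h^{-\gamma/\kappa}+h^{-1/\kappa}\big)\le Ch^\gamma,$$
because $2-\gamma/\kappa=\gamma$. Since $\omega\le Ch|\nabla g|+Ch^{\kappa\wedge2}$, the same lemma gives
$$\int\phi\,\omega\,d\mu\le C\big(h^{2-1/\kappa}+h^{\kappa\wedge2}\big)\le Ch^\gamma .$$
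Finally, $\phi g_+=0$. Lemma 5 now bounds the contribution of these points by $CT(h^\gamma+\Gamma)$. $\square$

*Proof of Theorem 2.* For a small constant $\eta\in(0,1]$ to be chosen, put
$$\ell=\eta h^{2/(\kappa+1)},\qquad a=\ell^\kappa/2,\qquad f(x)=x_1,\qquad g(x)=a\sin(x_1/\ell).$$
This instance lies in $\Sigma_\kappa$, with $a=\eta^\kappa h^\gamma/2$ and $\omega\le2a$. Take $h$ small enough that $h\le\ell$. The constants below do not depend on $\eta$.

Lemma 5 with $\phi=1$ gives $\mathbb E\int(\Psi_T)_+\le CMTh^\gamma$. Let $\bar u=\sum\beta_ku_k/\sum\beta_k$. Since $P_T=(\sum\beta_k)B\bar u+O(Ta)$, (2) implies
$$\mathbb E\int(B\bar u)_+\le CMh^\gamma. \tag{S8}$$

Let $\psi(x)=\frac12(1+\cos(x_1/\ell))\in[0,1]$. At distance more than $h$ from $\partial\mathcal X$, evenness of $K$ gives
$$B\psi(x)=-\lambda\sin(x_1/\ell),\qquad \lambda=\frac h2\int K(z)\,z_1\sin(hz_1/\ell)\,dz\ge\frac{ch^2}{\ell}=\frac{ch^\gamma}{\eta}.$$
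On the boundary layer, both $B\psi$ and $\lambda$ are $O(h)$. By Lemma 1 and (S8),
$$\lambda\,\mathbb E\int\sin(x_1/\ell)\,\bar u\le-\mathbb E\langle B\psi,\bar u\rangle+Ch^2\le\mathbb E\langle\psi,B\bar u\rangle+Ch^\gamma\le CMh^\gamma .$$
Thus $\mathbb E\int\sin(x_1/\ell)\,\bar u\le CM\eta$. Choose $\eta$ to make this at most $1/8$.

For small $\ell$ we have $\int(\sin(x_1/\ell))_+\ge1/4$, so $\mathbb E\mathcal L(\bar u)\ge a/8$. Since $\mathcal L$ is affine and nonnegative, $\mathcal L(\bar u)\le\frac2T\sum_k\mathcal L(u_k)$. Hence $\mathcal E\ge a/16$. For $r=0$, no step used $\underline\pi>0$. $\square$

*Proof of Corollaries 1 and 2.* Let $p=\mathbb P(d_1<\infty)$, and choose $t_0$ with $\mathbb P(d_1\le t_0)\ge p/2$. The rule used in round $n$ is independent of $d_n$, so
$$\mathbb E[T\mathcal E]=\sum_{n\le N}\mathbb P(d_1\le N-n)\,\mathbb E\mathcal L(b_{\tau_{n-1}}).$$
It follows that
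$$\tfrac p2(\mathcal R_N-Ct_0)\le\mathbb E[T\mathcal E]\le p\,\mathcal R_N. \tag{S9}$$

Almost surely $T/N\to p$. For any fixed $t$, (1) and the law of large numbers give $\limsup T\bar D/N^2\le\mathbb P(t<d_1<\infty)$ almost surely. Hence $\bar D/T\to0$, and $\Gamma\to0$ for fixed $h$ and $r=0$. As $T\mathcal E/N$ is bounded, Theorems 1 and 2, Fatou's lemma and (S9) prove Corollary 1.

In Corollary 2 we have $h^{-d}\log N=Nr^2$. The event $\{T\ge pN/4\}$ fails with exponentially small probability, and (1) gives $\mathbb E[\bar D;\,T\ge pN/4]\le C$. On this event the bound of Theorem 1 is trivial when $\delta>1$. Thus $\mathbb E[T\mathcal E]\le CNr$.

With probability tending to one, $T\ge pN/4$ and $\bar D\le h^{-d}$, so that $\Gamma\le(1+8/p)h^\gamma$. Theorem 2 then gives an instance with $\mathbb E[T\mathcal E]\ge cNr$. Apply (S9). $\square$

*Proof of Theorem 3.* Write $a=h^{1+\alpha/2}$. For a large integer $\Lambda\ge16$, put
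$$n_0=\lceil h^{-d-2}\rceil,\qquad n_1=\max\{\Lambda n_0,\lceil h^4N\rceil\},\qquad n_{j+1}=\Lambda n_j\quad(j\ge1).$$
Rounds up to $n_0$ have no delay. Rewards from rounds in $(n_j,n_{j+1}]$ arrive at time $n_{j+1}$. These delays have the stated properties, and the rule $b_{n_j}$ is used throughout $(n_j,n_{j+1}]$. Set
$$s_j=2b_{n_j}-1,\qquad y_j=\mathbb E\|Bs_j\|_1 .$$
We show that noise makes $y_0$ of order $h$, and that each batch nearly preserves $y_j$.

**Step 1: $y_0\ge c_1h$, with $c_1$ independent of $\Lambda$.** Write $b=b_{n_0}$. Let $R$ and $R'\subset\mathcal X$ be cubes with common center $z$ and half-sides $\ell h$ and $(\ell+2)h$, where $\ell\ge3$ is a constant. Put
$$\chi=1\{x_1>z_1\},\qquad V=(2\ell)^{d-1}h^d\int K(v)v_1^2\,dv .$$
On $R$ we have $B=B_0$, and direct integration gives $\int_RB_0\chi=hV$. By skew-adjointness,
$$\int_RBb=hV-\langle B_01_R,\,b-\chi\rangle .$$

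The function $B_01_R$ is bounded by $h$ and supported in the shell within sup-distance $h$ of $\partial R$. The part of this shell with $|x_1-z_1|\le h$ has volume at most $C\ell^{d-2}h^d$. Fix $\ell$ so that this is at most $V/4$. Call the rest of the shell $S$, and note that its volume is at most $CV$. On the event
$$\Omega=\Big\{\int_S|b-\chi|\le V/4\Big\}$$
we have $\int_R|Bb|\ge hV/2$.

Let $\mathbb P'$ be the law of the first $n_0$ rounds after adding $Mh(2\chi-1)1_{R'}$ to $f_1$, where $M$ is a large constant. This addition is constant on the kernel window of each $x\in S$. The proof of Lemma 3 uses smoothness only within that window, so it applies under $\mathbb P'$. Since $n_0h^d\ge h^{-2}$ and $a,r\le h$, it gives
$$\mathbb P'\big(b(x)\ne\chi(x)\big)\le C/M^2+2e^{-c/h^2},\qquad x\in S .$$
By Markov's inequality, $\mathbb P'(\Omega)\ge1/2$ for a suitable $M$ and small $h$.

The chain rule for relative entropy gives $\mathrm{KL}(\mathbb P'\|\mathbb P)\le n_0\,\mu(R')(Mh)^2/2\le C$. Data processing gives
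$$\mathrm{KL}(\mathbb P'\|\mathbb P)\ge\mathbb P'(\Omega)\log\frac1{\mathbb P(\Omega)}-\log2 .$$
Hence $\mathbb P(\Omega)\ge c$. Summing over at least $ch^{-d}$ disjoint cubes, and using $Bs_0=2Bb$, completes the step.

**Step 2: propagation.** For $n_j\le N$, let
$$Z_j=\sum_{k\le n_j}\beta_k,\qquad \bar s_j=Z_j^{-1}\sum_{k\le n_j}\beta_k(2u_k-1),\qquad \bar y_j=\mathbb E\|B\bar s_j\|_1 .$$
Here $\omega=0$ and $n_jh^d\ge\Lambda^jh^{-2}$. So (2) gives
$$\mathbb E\big\|B\bar s_j-2\Psi_{n_j}/Z_j\big\|_1\le C\big(a+h\Lambda^{-j/2}\big).$$
The definition of the strategy implies $s_j\Psi_{n_j}\ge|\Psi_{n_j}|-rH_{n_j}$. Consequently
$$\mathbb E\langle s_j,B\bar s_j\rangle\ge\bar y_j-C\big(a+r+h\Lambda^{-j/2}\big).$$
Lemma 1, applied with $\kappa=2$, bounds the left side by $y_j+Ch^2$. Since $r,h^2\le a$,
$$y_j\ge\bar y_j-\varepsilon_j,\qquad \varepsilon_j:=C\big(a+h\Lambda^{-j/2}\big). \tag{S10}$$

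Next, $\bar s_{j+1}=\theta\bar s_j+(1-\theta)s_j$ with $\theta=Z_j/Z_{j+1}\le2/\Lambda$. The triangle inequality and (S10) give
$$\bar y_{j+1}\ge(1-\theta)y_j-\theta\bar y_j\ge(1-4/\Lambda)y_j-2\varepsilon_j/\Lambda .$$
Applying (S10) again, with $\varepsilon_j\le\Lambda^{1/2}\varepsilon_{j+1}$, yields $y_{j+1}\ge y_j/2-3\varepsilon_{j+1}$. By iteration,
$$y_j\ge2^{-j}\Big(c_1h-Ch\sum_{i\ge1}(2\Lambda^{-1/2})^i\Big)-Ca .$$

If $n_j\le N$, then $j\le1+4\log(1/h)/\log\Lambda$. Choose $\Lambda$ so large that the bracket is at least $c_1h/2$ and $2^{-j}\ge h^{\alpha/4}/2$ for all such $j$. Since $a=h^{1+\alpha/2}$, we obtain $y_j\ge ch^{1+\alpha/4}$ for small $h$.

**Step 3: regret.** We have $y_j=2\,\mathbb E\|Bb_{n_j}\|_1\le Ch\,\mathbb E\|b_{n_j}\|_1$. Arm 1 is worse by $a$ everywhere, so
$$\mathbb E\mathcal L(b_{n_j})=a\,\mathbb E\|b_{n_j}\|_1\ge ch^{1+3\alpha/4}\ge3h^{1+\alpha}$$
for small $h$. At least $N/3$ rounds come after $n_0$, and therefore $\mathcal R_N\ge Nh^{1+\alpha}$. $\square$
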